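# Switching between the optimum 1-gradient and 2-gradient algorithms can attain the conjugate-gradient rate

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the minimization of a quadratic function by conjugate gradients restarted after one or two steps. A suitable ordering of these two iterations is shown to attain, per gradient evaluation, the exact asymptotic bound of the unrestarted method in two situations. In the first, the spectral measure of the initial gradient fills an interval, has power-law edges and satisfies an asymmetry condition, for which different edge exponents suffice. In the second, the measure is symmetric and otherwise arbitrary, and the result is uniform in the dimension. These are existence results in exact arithmetic: the schedule depends on the measure (in the first case also on the horizon), and the work needed to find it is not counted.

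## 1 Introduction

The optimum $s$-gradient algorithm of Forsythe (1968) is the conjugate-gradient method restarted every $s$ steps; $s=1$ gives steepest descent. For fixed $s$ the renormalized gradient concentrates on a few eigenvalues, as Akaike (1959) showed for $s=1$. The worst-case cost of one digit of accuracy is then proportional to the condition number $\varrho$, against $\sqrt\varrho$ without restarts. Colbrook *et al.* (2026) have settled the convergence of the directions in finite dimension: it always holds for $s\le3$ and can fail for $s\ge4$.

Mixing $s=1$ and $s=2$ goes back to the acceleration step of Forsythe and Motzkin (1951), and varying the restart length is a known heuristic for GMRES (Baker *et al.*, 2009). Pronzato *et al.* (2009) proved that switching gives superlinear convergence in $\mathbb R^3$. In $\mathbb R^{1000}$, with $\varrho=100$, they observed a rate of about $0.72$ per gradient evaluation, compared with $0.92$ for $s=2$. This is not far from the conjugate-gradient bound

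$$N_\infty^*=\left(\frac{\sqrt\varrho-1}{\sqrt\varrho+1}\right)^2,$$

which equals $0.669$ there. They left the analysis beyond dimension three open, and we know of no published result giving even the order $\sqrt\varrho$ with bounded restart lengths.

We prove that $N_\infty^*$ itself is attainable for two classes of spectral measures. The first consists of measures that fill an interval, have power-law edges and satisfy an asymmetry condition. The second consists of all symmetric measures. Together they contain every Jacobi weight, and in particular the limit of the model used in the simulations just mentioned. The case of an arbitrary measure is not settled.

Gradient methods reach $N_\infty^*$ when their step-lengths are prescribed from Chebyshev zeros (Young, 1953) or from the arcsine distribution (Pronzato and Zhigljavsky, 2011; Altschuler and Parrilo, 2024); see also Gonzaga and Schneider (2016), who combine exact and short steps. We use the same polynomials, but here no step-length can be prescribed. We exploit instead the zigzag of steepest descent, each two-point cycle of which repeats a pair of step-lengths. The main task is to move from one cycle to another at negligible cost.

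Sect. 2 gives the updating rules and states the results. Sect. 3 shows how long a two-point cycle persists. Continuous spectra are treated in Sect. 4 and symmetric measures in Sect. 5. Sect. 6 lists open questions.

## 2 Switching as a sequence of transformations of a measure

### 2.1 Updating rules

Let $A$ be a self-adjoint operator on a real Hilbert space, with $mI\le A\le MI$, $0<m<M$ and $\varrho=M/m$. Let $f(x)=(Ax,x)/2$ and $g=Ax$. An iteration of length $s$ minimizes $f$ over $x+\operatorname{span}\{g,\dots,A^{s-1}g\}$ and costs $s$ gradient evaluations.

We use the spectral variable $t=(M+m-2\lambda)/(M-m)\in[-1,1]$. The point $\lambda=0$ becomes $z=(\varrho+1)/(\varrho-1)$, and $N_\infty^*=(z+\sqrt{z^2-1})^{-2}$. The *state* is the spectral measure $\nu$ of $g/\|g\|$, initially $\nu_0$. If $p_s$ is the monic orthogonal polynomial of degree $s$ for $\nu$, an iteration multiplies the gradient by $p_s(t)/p_s(z)$ and replaces $\nu$ by

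$$S_s\nu=\frac{p_s^2\,\nu}{\int p_s^2\,d\nu}.$$

The algorithm terminates if $\nu$ has at most $s$ support points. Otherwise the zeros of $p_s$ are interior to the convex hull of the support, and $S_s$ is weakly continuous at $\nu$.

Put $Y(t)=1-t^2$, and let $\bar t$ and $v(\nu)$ be the mean and variance of $\nu$. Then $p_1=t-\bar t$ and

$$Y(\bar t)=v(\nu)+\int Y\,d\nu,\qquad v(S_1\nu)=v(\nu)+\frac{\int p_2^2\,d\nu}{v(\nu)},\tag{1}$$

the second identity following from the three-term recurrence.

For $|c|<1$, let $\pi_c$ be the probability measure on $\{-1,1\}$ with mean $c$. We describe it by its variance $q=1-c^2$ and by the log-ratio $\ell=\log[(1+c)/(1-c)]$ of its weights. Note that $S_1\pi_c=\pi_{-c}$.

A *schedule* $w$ is a sequence of 1's and 2's, and its cost $|w|$ is their sum. If $P_w$ is the product of the polynomials used and $x_w$ is the final point, then

$$\Gamma(w)=\frac{\|Ax_w\|^2}{\|Ax_0\|^2}=\frac{\int P_w^2\,d\nu_0}{P_w(z)^2}.$$

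This differs from $f(x_w)/f(x_0)\le1$ by a factor of at most $\varrho$. Both ratios are bounded and multiplicative under concatenation. By induction on the length of $w$ they are therefore continuous in $\nu_0$, with the value zero after termination. The best rate at horizon $n$ is

$$N_n(\nu_0)=\min_{|w|=n}\,[f(x_w)/f(x_0)]^{1/n}.$$

We write $T_n$ for the Chebyshev polynomials and $C$ for constants that may change from line to line.

### 2.2 Behavior for fixed $s$

Assume that $\nu_0$ has more than $s$ support points. Let $\nu_k=S_s^k\nu_0$, let $p^{(k)}$ be its polynomial, and put $H_k=\int(p^{(k)})^2d\nu_k$. By Theorems 4 and 6 of Pronzato *et al.* (2009), the ratios $f(x_{k+1})/f(x_k)$ are non-decreasing, and $H_k$ is non-decreasing with limit $H_\infty\le4^{1-s}$. Define

$$W_k=p^{(k)}p^{(k+1)}/\sqrt{H_kH_{k+1}},\qquad\text{so that }\ \nu_{k+2}=W_k^2\nu_k.$$

The next lemma is essentially known (Zhuk, 1995; Pronzato *et al.*, 2006; Colbrook *et al.*, 2026, Lemma 2.1).

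**Lemma 1.** *The $W_k$ converge to a polynomial $W$ of degree $2s$. Every limit point of $(\nu_k)$ has at least $s+1$ support points, all of which are zeros of $W-1$. For large $k$, $|W|\le1$ on the support of $\nu_k$.*

*If $s=1$ and $\pm1$ belong to the support of $\nu_0$, then $\nu_{2k}\to\pi_c$ for some $c$, and $W=1-Y/q$ with $q=1-c^2$.*

*Proof.* Orthogonality gives $\int W_k\,d\nu_k=\sqrt{H_k/H_{k+1}}$, so $\int(W_k-1)^2d\nu_k\to0$.

For $\zeta>1$ put $I_k=\int(\zeta-t)^{-1}d\nu_k$. For the operator $\zeta-t$, the product of two successive ratios of $f$ equals $W_k(\zeta)^{-2}I_{k+2}/I_k$. It has a positive limit, and $I_{k+2}/I_k\to1$. Thus $W_k(\zeta)$ converges for every $\zeta>1$, which proves that $W_k$ converges. Limit points have at least $s+1$ support points because $H_k\ge H_0$.

For large $k$ no zero of $W_k$ lies in $\{|W|>1\}$. Any mass remaining in that set would then grow without bound, so there is none.

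For $s=1$, the points $\pm1$ stay in the support. The convex quadratic $W$ is at most 1 at these points and equals 1 at two points of $[-1,1]$, which must therefore be $\pm1$. The zeros of $W_k$ are two successive means, and the last assertion follows. ∎

**Lemma 2.** *Assume that $\nu_0$ has support $[-1,1]$ and that $s=2$. There is a number $\omega$, with $\omega^2<1/2$, such that*

$$W=1-(1-t^2)(t-\omega)^2/H_\infty.$$

*The asymptotic spectrum is $\{-1,\omega,1\}$, and $S_1^2\nu_k\to\pi_{-\omega}$.*

*Proof.* The quartic $1-W$ is non-negative on $[-1,1]$ and has at least three zeros there. Interior zeros are multiple, which forces the stated form. From $W\ge-1$ we get $(1-t^2)(t-\omega)^2\le1/2$ on $[-1,1]$. The value and the derivative at $t=0$ then give $\omega^2<1/2$.

Let $\mu$ be a limit point, and let $a_1,a_2,a_3$ be the diagonal of its Jacobi matrix. These are the means of $\mu$, $S_1\mu$ and $S_2\mu$, and their sum is $\omega$. The zeros of $p_2$ have sum $\omega-a_3$. Since $S_2^2\mu=\mu$, those for $S_2\mu$ have sum $\omega-a_1$.

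The zeros of $W$ thus have sum $\omega+a_2$. Those of $W-1$ have the same sum, so $a_2=\omega$. Hence $S_1\mu$ has mean $\omega$, and the next iteration annihilates the middle atom and leaves $\pi_{-\omega}$. ∎

### 2.3 Rates attainable by switching

**Theorem 1.** *Assume that $\nu_0$ has support $[-1,1]$, and that $\nu_0([1-r,1])$ and $\nu_0([-1,-1+r])$ vary regularly as $r\to0$, with indices $\alpha_+>0$ and $\alpha_->0$. If $\alpha_+\ne\alpha_-$, or if the point $\omega$ of Lemma 2 is not zero, then*

$$\limsup_{n\to\infty}N_n(\nu_0)\le N_\infty^*.$$

*If in addition the density of $\nu_0$ is positive almost everywhere, then $N_n(\nu_0)\to N_\infty^*$, which is also the rate of unrestarted conjugate gradients for this measure.*

**Theorem 2.** *For every $\gamma>N_\infty^*$ there is a constant $C(\varrho,\gamma)$ with the following property. Whenever $\nu_0$ is symmetric about $0$, some infinite schedule satisfies*

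$$f(x_w)\le C(\varrho,\gamma)\,\gamma^{|w|}f(x_0)$$

*for each of its initial segments $w$. Moreover, the supremum of $N_n(\nu_0)$ over symmetric measures tends to $N_\infty^*$.*

*Remark 1.* When $\nu_0$ has support $[-1,1]$, Lemma 1 gives $W(z)\le T_{2s}(z)$. The asymptotic rate per evaluation for fixed $s$ is then at least $T_{2s}(z)^{-1/s}$, which exceeds $N_\infty^*$. On such a spectrum, under either theorem, switching between the two shortest iterations beats every fixed restart length. □

*Remark 2.* A density proportional to $(1-t)^{\alpha_+-1}(1+t)^{\alpha_--1}$ falls under Theorem 1 if the exponents differ, and under Theorem 2 if they agree. The asymmetry condition of Theorem 1 can always be secured by at most one preliminary gradient step of length $1/M$, which raises $\alpha_-$ by two. □

*Remark 3.* By continuity, a finite schedule that is good for $\nu_0$ is good for all nearby measures. Take eigenvalues uniform on $[m,M]$ and an isotropic initial gradient, as in Pronzato *et al.* (2009). For every $\gamma>N_\infty^*$ and every large $n$, one deterministic schedule of cost $n$ then reduces $f$ by the factor $\gamma^n$, with probability tending to one as the dimension grows. □

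## 3 Two-point cycles

We work with sequences of states $\mu_n$ produced by schedules of cost $O(n)$. The *exponent* of such a sequence is

$$h(t)=\inf_{U}\ \limsup_{n\to\infty}\frac1n\log\mu_n(U),$$

where $U$ runs over the neighborhoods of $t$. It is upper semicontinuous and non-positive. For compact $F$, a finite cover gives $\limsup n^{-1}\log\mu_n(F)\le\max_Fh$.

We measure the distance from $\mu$ to $\pi_c$ by $|\bar t-c|+\int Y\,d\mu$.

**Lemma 3.** *Let $\mu_n\to\pi_c$ have exponent $h$, and put $q=1-c^2$. Let $\tau>0$, $y>2q$ and $Z=\{Y\ge y\}$, and assume that*

$$h+\tau\log|1-Y/q|<0\quad\text{on }\{2q\le Y\le y\}.\tag{2}$$

*For every $\eta>0$ there is $\theta>0$ such that, for large $n$, the state $S_1^k\mu_n$ is within $\eta$ of $\pi_{(-1)^kc}$ whenever $k\le\tau n$ and $S_1^i\mu_n(Z)\le\theta$ for all $i<k$. Every limit of such states is carried by $Z\cup\{-1,1\}$.*

*Proof.* We may take $\eta$ small. Write $\mu^k=S_1^k\mu_n$, with mean $c_k$ and variance $v_k$. Suppose that $K$ satisfies the conditions on $k$ and that the assertion holds for all $k<K$. Let $I_\pm$ be the intervals of length $(1-|c|)/4$ at $\pm1$, and let $I_0$ be the rest of $[-1,1]$.

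On $I_+$ the multiplier $(t-c_k)^2$ has derivative bounded below by a positive constant. Each iteration therefore raises the conditional mean on $I_+$ by at least a constant times the conditional variance. This mean starts at $1-o(1)$. Hence it remains $1-o(1)$, and the conditional variances have sum $o(1)$. The same holds, symmetrically, on $I_-$.

For $k+1<K$, two iterations multiply the state by $[1-Y/q+O(\eta)]^2$. By semicontinuity, (2) holds with a margin on $\{2q-\epsilon\le Y\le y\}$ for some $\epsilon>0$. Consequently:

- the mass of this set stays exponentially small in $n$;
- the mass of $I_0\cap\{Y<2q-\epsilon\}$ decreases geometrically from $o(1)$;
- the mass of $Z$ increases geometrically, so its sum over $k<K$ is at most $C\theta$.

One iteration multiplies masses by at most $C$, so $\sum_{k\le K}\mu^k(I_0)\le C\theta+o(1)$.

In (1), bound $\int p_2^2\,d\mu^k$ by using the monic quadratic that vanishes at the two conditional means. Summing over $k$ gives $v_K=q+O(\theta)+o(1)$. Also $\int Y\,d\mu^K=O(\theta)+o(1)$, and thus $c_K^2=c^2+O(\theta)+o(1)$.

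The preceding iteration gives $c_K=(-1)^Kc+O(\eta)$, which determines the sign when $c\ne0$. For small $\theta$ the assertion therefore holds at $K$. The bounds on the masses also prove the last claim. ∎

Suppose that the inequality in (2) holds on all of $\{Y\ge2q\}$. We may then take $Z$ empty and perform $2\lfloor\tau n/2\rfloor$ steepest-descent iterations. We call this a *run of length $\tau$ at $q$*. Its zeros are alternately $c+o(1)$ and $-c+o(1)$, and its final states tend to $\pi_c$. Its monic polynomial $Q_n$, its contribution to $\Gamma$ and the new exponent satisfy

$$|Q_n|^{2/n}\to|Y-q|^\tau,\qquad\Gamma^{1/n}\to\left(\frac q{q-Y(z)}\right)^{\tau},\qquad h_{\rm new}\le h+\tau\log|1-Y/q|.\tag{3}$$

A cycle with $q<1/2$ amplifies the central part of the spectrum; see Nocedal *et al.* (2002). The next lemma shows that earlier runs can pay for this amplification.

**Lemma 4.** *Let $0\le y_*<1$, and let $q_1>\dots>q_J$ be the zeros of the Chebyshev polynomial of degree $J$ for $[y_*,1]$. For $y\in[y_*,1]$ and $j\le J$,*

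$$\prod_{i\le j}\frac{|y-q_i|}{q_i-y_*}\le1,\qquad\text{and}\qquad\prod_{i\le J}\frac{q_i-Y(z)}{q_i-y_*}\ge T_{2J}(z).$$

*Proof.* The $i$-th factor in the first product is at most 1 when $2q_i\ge y+y_*$, and exceeds 1 otherwise. The partial products thus first decrease and then increase. They start at 1 and end at a value of $|T_J|$ on $[-1,1]$.

The second product equals $T_J\big(1+2(y_*-Y(z))/(1-y_*)\big)$, which is at least $T_J(2z^2-1)=T_{2J}(z)$. ∎

## 4 Continuous spectra

Throughout this section $\nu_0$ satisfies the assumptions of Theorem 1.

### 4.1 Renormalization at the edges

Call a sequence of schedules of cost $O(n)$ *regular* if the following conditions hold.

- Its states tend to some $\pi_c$, and $h<0$ on $(-1,1)$.
- A fixed finite number of its zeros have the form $\pm[1-(\xi_i^\pm+o(1))/n]$, with $\xi_i^\pm>0$.
- The other zeros $t_i$ lie in a fixed compact subset of $(-1,1)$, and $(2/n)\sum_i(1\mp t_i)^{-1}$ tends to a limit $\Sigma_\pm>0$.

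A *shape* is a probability measure on $(0,\infty)$ of the form

$$\sigma(d\xi)\ \propto\ \xi^{\alpha-1}e^{-\Sigma\xi}\prod_i(\xi-\xi_i)^2\,d\xi,\qquad\xi_i>0.$$

We call $\alpha$ its *index* and $\Sigma$ its *slope*. The maps $S_s$ and the second identity in (1) apply to shapes as well.

**Lemma 5.** *For a regular sequence, the law of $n(1\mp t)$ conditional on $\pm t>0$ converges, with all its moments, to the shape $\sigma_\pm$ with parameters $\alpha_\pm,\Sigma_\pm,\xi_i^\pm$. The following operations preserve regularity.*

1. *An iteration with $s=1$ changes $\ell$ to $-\ell$ and leaves the shapes unchanged.*
2. *An iteration with $s=2$ adds $\log[v(\sigma_+)/v(\sigma_-)]$ to $\ell$ and replaces $\sigma_\pm$ by $S_1\sigma_\pm$.*
3. *A run of length $q\phi/2$ at the current $q$ leaves $\ell$ unchanged and adds $\phi$ to both slopes. It is permitted if $h+\phi Y/2<0$ on $(-1,1)$.*

*The first two operations do not increase $h$. The third, which we call a tilt by $\phi$, increases it by at most $\phi Y/2$.*

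*Proof.* Let $P$ be the polynomial of the schedule. For a small fixed $r$ and $\xi\le rn$,

$$\frac{P(1-\xi/n)^2}{P(1)^2}\to e^{-\Sigma_+\xi}\prod_i(1-\xi/\xi_i^+)^2,$$

and the left side is bounded by a polynomial in $\xi$ times $e^{-\Sigma_+\xi/2}$. The ratio $\nu_0([1-\xi/n,1])/\nu_0([1-1/n,1])$ tends to $\xi^{\alpha_+}$. By Potter's bound it is at most $C(1+\xi)^{\alpha_++1}$ (Bingham *et al.*, 1987, Theorem 1.5.6). The mass away from the endpoints is exponentially small. This proves the convergence, the other edge being similar.

Operation 1 follows from $S_1\pi_c=\pi_{-c}$. Operation 3 follows from Lemma 3 and (3), since $(1-c)^{-1}+(1+c)^{-1}=2/q$ and $\log|1-Y/q|\le Y/q$.

For operation 2, let $t_\pm$ be the two conditional means and put $\tilde p=(t-t_+)(t-t_-)$. The inner products of $\tilde p$ with $1$ and $t$ are $O(n^{-2})$. The Gram matrix of $1,t$ has a nonsingular limit, so the zeros of $p_2$ are $t_\pm+O(n^{-2})$. Before normalization, the masses of the two halves are multiplied by $4n^{-2}[v(\sigma_\pm)+o(1)]$. The normalizing factor is of order $n^2$ and does not affect $h$. ∎

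These operations preserve the indices and the difference $\Sigma_+-\Sigma_-$. We now study them as a control system for $\ell$.

### 4.2 Steepest descent applied to a shape

**Lemma 6.** *Let $\sigma$ be a shape with slope in a compact interval $I\subset(0,\infty)$. Let $\sigma^j=S_1^j\sigma$ have mean $m_j$ and variance $v_j$.*

(i) *There is a constant $C$, depending only on $I$, such that*

$$j/C\le m_j\le Cj,\qquad j^2/C\le v_j\le Cj^2\qquad(j\ge j_0).$$

*When the other parameters of $\sigma$ are fixed, $j_0$ can be chosen independently of the slope.*

(ii) *If $\phi>0$ is fixed and $\sigma'\propto e^{-\phi\xi}\sigma^j$, then $v(S_1\sigma')/v(\sigma')\to3+2/\alpha$ as $j\to\infty$.*

(iii) *Along a set of integers of density one, $v_{j+1}/v_j\to1$, and every limit point of the law of $\xi/j$ under $\sigma^j$ has the form $(\delta_0+r\delta_x)/(1+r)$. The pair $(x,r)$ lies in a compact subset of $(0,\infty)^2$ depending only on $I$.*

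*Proof.* (i) For the Laguerre weight $\xi^{\alpha-1}e^{-\Sigma\xi}$, the recurrence coefficients grow linearly. The monic orthogonal polynomial of degree $k$ has squared norm $k!\,\Gamma(k+\alpha)\Sigma^{-2k-\alpha}$, where $\Gamma$ is here Euler's function (Szegő, 1975, Sect. 5.1).

The first fact gives $\int\xi^kd\sigma^j\le(Cj)^k$ for each fixed $k$ and large $j$. The second fact, with the monotonicity of $v_j$, gives

$$v_j^j\ge\prod_{i<j}v_i=\int\prod_{i<j}(\xi-m_i)^2\,d\sigma\ge(j^2/C)^j.$$

Finally, Hölder's inequality gives $v_j\le m_j^{2/3}(\int\xi^4d\sigma^j)^{1/3}$, which bounds $m_j$ from below.

(ii) Put $Q_j=\prod_{i<j}(1-\xi/m_i)$ and $L_j=2\sum_{i<j}m_i^{-1}$. By (i), $L_j$ is of order $\log j$ and $B=\sum_im_i^{-2}$ is finite. Hence $Q_j(u/L_j)^2\to e^{-u}$. Since $(1-u)^2\le e^{-2u+u^2}$, we also have $Q_j(\xi)^2\le e^{-L_j\xi/2}$ for $\xi\le L_j/(2B)$.

For larger $\xi$ we use the descent property for the operator $\xi+\zeta$, with $\zeta>0$:

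$$\int\frac{Q_j(\xi)^2}{\xi+\zeta}\,d\sigma\le\frac{Q_j(-\zeta)^2}{\zeta}.$$

Taking $\zeta=1/L_j$ gives $\int Q_j^2(1+\xi)^{-1}d\sigma\le eL_j$ for large $j$. After multiplication by $e^{-\phi\xi}$, the region $\xi>L_j/(2B)$ thus contributes to each moment less than any power of $1/L_j$.

The law of $L_j\xi$ under $\sigma'$ therefore converges, with all its moments, to the Gamma distribution with parameter $\alpha$. That distribution has variance $\alpha$, and its image under $S_1$ has variance $3\alpha+2$.

(iii) By (i), the non-negative terms $\log(v_{i+1}/v_i)$ have bounded sum over $j\le i<2j$. They thus tend to zero along a set of density one. By (1) and the moment bounds, the corresponding limit points are carried by two points $x_1<x_2$ of $[0,C]$ and have variance at least $1/C$.

The second orthogonal polynomial of $\sigma^i$ takes at $0$ the value $m_im_{i+1}-v_i>0$. Moreover,

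$$\prod_{i<j}\frac{m_i^2}{v_i}=\Big(\int Q_j^2\,d\sigma\Big)^{-1}=O(L_j^\alpha),$$

as one sees by integrating over $[0,1/L_j]$. The positive terms $\log(m_im_{i+1}/v_i)$ thus have sum $O(\log j)$ over $i<j$. They too tend to zero along a set of density one, on which $x_1x_2=0$. ∎

### 4.3 Moving from one cycle to another

Fix two shapes $\sigma_\pm$ whose indices differ or whose slopes differ, and fix $0<\epsilon\le1$. A *plan* is a sequence $\phi=(\phi_j)_{j\ge0}$ of non-negative numbers with sum at most $\epsilon$. We apply in turn the tilt $\phi_0$, operation 2, the tilt $\phi_1$, operation 2, and so on.

Let $d_j(\phi)$ be the amount added to $\ell$ by operation 2 at position $j$. It depends continuously on $\phi_0,\dots,\phi_j$ and does not depend on $\ell$. Placing operation 1 before and after operation 2 reverses the sign of this addition. We can thus add to $\ell$ any signed sum $\sum_{j<k}\pm d_j(\phi)$.

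By Lemma 6 there is a constant $C_0$ such that every plan with finitely many nonzero terms satisfies

$$|d_j|\le C_0\ \text{ for large }j,\qquad d_j-d_{j-1}\to0\ \text{ along a set of density one}.\tag{4}$$

**Lemma 7.** *There is $c_0>0$ with the following property. For every plan with finitely many nonzero terms and every $\eta\in(0,1]$, the positions $j$ at which an additional tilt in $[0,\eta]$ can make*

$$\max\{|d_j-d_{j-1}|,\ |d_{j+1}-d_j|\}\ge c_0$$

*form a set of positive upper density.*

*Proof.* Suppose first that the indices differ. By Lemma 6(ii), the tilt $\eta$ at position $j$ gives

$$d_{j+1}-d_j\to\log\frac{3+2/\alpha_+}{3+2/\alpha_-}\ne0.$$

Now let the slopes differ, and suppose that the assertion fails with $c_0=1/k$ for every $k$. For each $k$, take a plan and an $\eta$ for which it fails, and count positions from the end of that plan. Along a set of density one, tilts in $[0,\eta]$ change $d_j$ by at most $2/k$.

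Consider joint limit points as in Lemma 6(iii), with parameters $(x_\pm,r_\pm)$. The tilt $u/j$ changes the logarithm of the limiting variance by

$$-ux-2\log\frac{1+re^{-ux}}{1+r}.$$

Letting $u\to\infty$ shows that $x_+=x_-$ and $|r_+-r_-|\le C/k$. On a set of density one we therefore have

$$|m_j^+-m_j^-|\le Cj/k,\qquad|\log(v_j^+/v_j^-)|\le C/k.$$

Choose $j=j_k$ sufficiently large in this set, and let $k\to\infty$ along a subsequence. We can arrange that:

- the empirical distributions of the $m_i^\pm/j$, $i<j$, have a common limit $\chi$;
- the quantities $j^{-1}\sum_{i<j}\log(v_i^\pm/j^2)$ have a common finite limit $H$;
- the laws of $\xi/j$ under $\sigma_\pm^j$ have limits with a common atom $x_0>0$;
- the slopes have limits $\Sigma_+\ne\Sigma_-$.

In the variable $x=\xi/j$, the shapes at the end of the plan have densities $e^{-j\Sigma_\pm x+o(j)}$ on compact subsets of $(0,\infty)$. Hence $\prod_{i<j}(v_i^\pm/j^2)$ is the integral of $\prod_{i<j}(x-m_i^\pm/j)^2$ against these densities.

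Put $U(x)=\int\log|x-y|\,\chi(dy)$. Every neighborhood of $x_0$ carries a fixed fraction of the integral, so upper semicontinuity of the logarithm gives

$$H\le2U(x_0)-\Sigma_\pm x_0.$$

Conversely, Jensen's inequality bounds $H$ from below by the average of $2U(x)-\Sigma_\pm x$ over $[x_0-r,x_0+r]$. The average of $\log|x-y|$ over this interval is at least $\log|x_0-y|-1$, so Fatou's lemma applies as $r\to0$. We obtain $H=2U(x_0)-\Sigma_\pm x_0$ for both signs, a contradiction. ∎

**Lemma 8.** *Any value of $\ell$ can be changed into any other by finitely many operations, with total tilt at most $\epsilon$.*

*Proof.* We construct two plans $\phi,\phi'$ for which the vectors $u_j=(d_j(\phi),d_j(\phi'))$ are bounded and the family formed by the $u_j$ and the $u_j-u_{j-1}$ has two linearly independent limit points.

Start from two zero plans and modify them alternately, allowing the tilt $2^{-k}\epsilon$ at stage $k$. Suppose that $\phi$ is to be modified. Choose a position $j$ beyond all those already used or recorded, so large that both plans satisfy $|d_i|\le C_0$ for $i\ge j$. By (4) and Lemma 7 we may also require that:

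- the two differences in Lemma 7 are at most $c_0/2$ for $\phi'$;
- some allowed tilt at $j$ makes one of them at least $c_0$ for $\phi$.

By the uniformity in Lemma 6(i), there is $j'$ such that $|d_i(\phi)|\le C_0$ for all $i>j'$ and all allowed tilts. Increase the tilt at $j$ from zero. Stop when the required difference is obtained, or when $\max_{j\le i\le j'}|d_i(\phi)|$ reaches $C_0+1$, whichever occurs first.

In either case there is a vector $u_i$ or $u_i-u_{i-1}$ whose first coordinate exceeds the second in absolute value by at least $\min(1,c_0/2)$. Record it; later modifications will not change it. The stages that modify $\phi'$ give vectors with the reverse inequality. Apart from an initial segment, all coordinates of the $u_i$ remain at most $C_0+1$ in absolute value. The limiting plans have the desired properties.

It follows that $\sum_j|(u_j,e)|=\infty$ for every $e\ne0$. By compactness of the unit circle, the convex sets

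$$\Big\{\sum_{j<k}a_ju_j:\ |a_j|\le1\Big\}$$

eventually contain any given disk. Among the representations of a point in such a set, an extreme one has at most two coefficients different from $\pm1$. Every point is thus within $2\sup_j|u_j|$ of a signed sum.

If $D$ is the required change of $\ell$, we can therefore choose $k$ and the signs so that

$$\sum_{j<k}\pm d_j(\phi)>D>\sum_{j<k}\pm d_j(\phi').$$

Some plan on the segment joining $\phi$ to $\phi'$ gives equality. ∎

### 4.4 Proof of Theorem 1

Fix $J$, and take the nodes $q_1>\dots>q_J$ of Lemma 4 with $y_*=0$.

Begin with $2n$ iterations with $s=2$ and two with $s=1$. By Lemma 2 the states tend to $\pi_{-\omega}$, whose variance $q_0=1-\omega^2$ exceeds $1/2$. The set $\{Y\ge2q_0\}$ is empty, so we may perform a run of length 1 at $q_0$. After it,

$$h\le\log|1-Y/q_0|\le-\kappa Y\qquad\text{for some }\kappa\in(0,1].$$

All zeros used so far lie in a compact subset of $(-1,1)$. The sequence is thus regular, with slopes

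$$\Sigma_\pm=2|W'(\pm1)|+\frac2{q_0}=\frac{4(1\mp\omega)^2}{H_\infty}+\frac2{q_0}.$$

By hypothesis, either the indices or the slopes differ.

For $j=1,\dots,J$ in turn, use Lemma 8, with total tilt at most $\kappa/J$, to reach a cycle of variance $q_j$. Then perform a run of length 1 at $q_j$. By Lemmas 4 and 5, the exponent after stage $j$ satisfies

$$h\le-\kappa Y+\frac{\kappa Y}2+\sum_{i\le j}\log|1-Y/q_i|\le-\frac{\kappa Y}2.$$

The same estimate shows inductively that every run and every tilt is permitted.

The total cost is at most $(J+6)n$ for large $n$. By (3) and Lemma 4, the $J$ runs reduce $f$ by at least the factor $T_{2J}(z)^{-n+o(n)}$, and no other iteration increases $f$. Completing the schedule with steepest-descent iterations to reach a given horizon, we obtain

$$\limsup_{n\to\infty}N_n(\nu_0)\le T_{2J}(z)^{-1/(J+6)}.$$

The right side tends to $N_\infty^*$ as $J\to\infty$.

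Finally, a measure on $[-1,1]$ with density positive almost everywhere is regular in the sense of Stahl and Totik (1992, Chaps. 3 and 4). For such a measure, the $n$-th root of the minimum of $\int P^2d\nu_0/P(z)^2$ over polynomials of degree $n$ tends to $N_\infty^*$. This gives the rate of conjugate gradients and the matching lower bound for $N_n$. ∎

## 5 Symmetric measures

### 5.1 Reduction to a gradient method

Let $G$ denote the gradient step of length $1/M$. It decreases $f$ and multiplies the state by $(1+t)^2$, up to normalization. In this section a *word* is a sequence of steps $S_1$ and $G$, and its length is the number of steps.

**Theorem 12.** *For every $\gamma>N_\infty^*$ there is $C(\varrho,\gamma)$ such that, for every $\nu_0$, some infinite word gives $f(x_k)\le C(\varrho,\gamma)\gamma^kf(x_0)$ for all $k$.*

*Proof of Theorem 2 from Theorem 12.* For a symmetric state, $p_1=t$ and $p_2$ is even, so symmetry is preserved. In the variable $2t^2-1$, two iterations with $s=1$ act as $G$, and one iteration with $s=2$ acts as $S_1$. Both cost two evaluations. The point $z$ becomes $2z^2-1$, for which the bound is $(N_\infty^*)^2$. Theorem 12 now gives the first assertion.

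For the second, use the symmetric measure $\nu_n^*$ of Pronzato *et al.* (2009, Theorem 4). On it, $n$ conjugate-gradient steps reduce $f$ by exactly $T_n(z)^{-2}\ge(N_\infty^*)^n$, and no schedule of cost $n$ does better. ∎

Call a measure *good* if

$$\liminf_{n\to\infty}\ \min_{|w|=n}\Gamma(w)^{1/n}\le N_\infty^*,$$

the minimum now being over words. A measure is good if some state reachable from it is good. We shall prove that all measures are good.

Until Sect. 5.4 we assume that $-1$ is outside the support. One-point measures are trivially good. Otherwise we map the convex hull of the support affinely onto $[-1,1]$, which can only increase $z$ and decrease $N_\infty^*$. After this change $\pm1$ belong to the support, and $G$ multiplies the state by

$$\Lambda(t)=\left(\frac{t+\beta}{\beta-1}\right)^2,\qquad\beta>1.$$

On two-point measures $G$ adds $\log\Lambda(1)>0$ to $\ell$. It can thus make $q$ arbitrarily small, so two-point measures are good. Since $G$ moves $\ell$ only by a fixed amount, finer adjustments must come from the rest of the spectrum.

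### 5.2 Measures with isolated endpoints

Call a measure *split* if $\pm1$ are isolated atoms and there is some other mass. We write it as a multiple of $\pi_c+\psi$, where $\psi$ is its *interior part*, of total mass $|\psi|$.

**Lemma 9.** *Let $\mu$ be split. Suppose that split states $\mu_n$ reachable from $\mu$ tend to $\pi_c$, and that $Y<2q$ on the support of $\mu$, where $q=1-c^2$. There is a point $x$ in the interior part of the support with the following property.*

*For each $c_1\in\{c,-c\}$ different from $x$, there are values $c'$ arbitrarily close to $c_1$, with $(c'-c_1)(x-c_1)>0$, for which $\pi_{c'}$ is a limit of states reachable from one of the $\mu_n$. The additional zeros of $S_1$ can be taken arbitrarily close to $1$, $c$ or $-c$.*

*Proof.* Consider $R_j=G^jS_1G^j$, for large $j$, applied to a state near $\pi_{\pm c}$ with $\int\Lambda^jd\psi$ small. The zero $\bar t$ of its middle step satisfies

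$$\frac{1-\bar t}{1+\bar t}=e^{-\ell}\Lambda(1)^{-j}\Big[1+O\Big(\int\Lambda^jd\psi\Big)\Big].$$

Hence $R_j$ sends $\ell$ to $-\ell+O(\int\Lambda^jd\psi)$. It multiplies $\psi$ by a function lying between two positive constant multiples of $\Lambda^{2j}$. The constants are independent of $j$.

Fix $i$ so large that $R_i$ at least doubles $\psi$. Apply $R_i^2$ repeatedly to $\mu_n$ until $|\psi|\ge\theta$. Then $|\psi|=O(\theta)$, and summing a geometric series shows that $\ell$ has moved by $O(\theta)$. Let $n\to\infty$ and then $\theta\to0$, along subsequences for which $\psi/|\psi|$ converges. Let $x$ be the largest point in the support of the limit.

An optional extra $R_i$ reverses the sign of $c$ without changing this support. Then apply $R_j$. For either choice of $c_1$, taking $j$ large, then $\theta$ small, then $n$ large, we obtain a state in which:

- $\psi/|\psi|$ is as close as we please to $\delta_x$;
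- $\ell$ differs from its value at $\pi_{c_1}$ by an arbitrarily small multiple of $|\psi|$.

Now iterate $S_1$, and put $W=1-Y/q$. To first order in $\psi$, one step sends $\ell$ to $-\ell-(4/q)\int(t-c_1)\,d\psi$ and sends $\psi$ to $(t-c_1)^2\psi/q$. Two steps therefore multiply $\psi$ by $W^2$ and add $(4/q)\int(t-c_1)(1-W)\,d\psi$ to $\ell$.

Since $\max|W|<1$ on the interior part, the even iterates converge. The total change of $\ell$ is

$$\frac4q\int\frac{t-c_1}{1+W}\,d\psi+O(|\psi|^2),$$

which has the sign of $x-c_1$. ∎

**Corollary 1.** *Let $\mu$ be split, with $Y\le y<v(\mu)$ on its support. For every $q\in(y,1]$, some $\pi_c$ of variance $q$ is a limit of reachable states. Every zero of $S_1$ used may be required either to satisfy $Y>y$ or to lie in a prescribed neighborhood of $1$.*

*Proof.* If the neighborhood is small, such zeros annihilate no mass. The set of attainable $q$ is closed in $(y,1]$, and it is non-empty by Lemma 1 and (1).

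In Lemma 9 we have $|x|>|c|$. Choosing $c_1x\ge0$ decreases the variance slightly. If $c\ne0$, choosing $c_1x<0$ increases it slightly. Thus no attainable value is an endpoint of a complementary interval, and the set is all of $(y,1]$. ∎

The next lemma produces split measures from general ones.

**Lemma 10.** *Let $\mu_n\to\pi_c$, and assume that $h<0$ on $\{0<Y\le y'\}$ for some $y'>0$. Assume also that $\mu_n(Y\ge y_*/2)\ge e^{-Dn}$ for large $n$, where $y_*>0$.*

*For every $\epsilon>0$ there are words of length at most $\epsilon n$ after which, along a subsequence, the states converge to a split measure as close as we please to $\pi_{-c}$. Their zeros of $S_1$ satisfy $Y<y_*/4$. If the lower bound holds for every $D>0$, the words can be taken of length $o(n)$, and they do not increase $h$.*

*Proof.* Apply $G^j$, with $j$ so large that the variance $q'$ of $G^j\pi_c$ is much smaller than $y'$ and $y_*$. Condition (2), with $\tau=1$, holds at $q'$ if $y$ is close enough to $2q'$.

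Iterate $S_1$ until the mass of $Z$ first exceeds the threshold $\theta$ of Lemma 3. Until then, every two steps multiply the mass of $\{Y\ge y_*/2\}$ by at least $(y_*/4q')^2$. The number of steps is thus at most

$$\frac{Dn}{\log(y_*/4q')}+O(1),$$

which is less than $\min(\epsilon,1)n/2$ when $q'$ is small. By Lemma 3, every limit of the final states is split.

Add one step if necessary to make the number of steps odd, and apply $G^j$ again. The limit remains split, and it is close to $\pi_{-c}$ if the tolerance $\eta$ in Lemma 3 is small.

For the last claim keep $j$ fixed and let $D\to0$. Each step multiplies the state by a bounded function, so $o(n)$ steps do not increase $h$. ∎

### 5.3 Measures whose support avoids the zero of $G$

Suppose that $\mu$ is not good. Then no reachable state is a two-point measure. We may replace $\mu$ by any reachable state, and we derive a contradiction in three steps.

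**Step 1: a strictly stable cycle.** Let $q$ be the limiting variance of $S_1^k\mu$. By Lemma 1 we may assume that $Y\le2q$ on the support, and that no further zero of this iteration lies in $\{Y=2q\}$.

Suppose that $Y=2q$ at some support point. The sequence $S_1^{2n}\mu$ has $h<0$ on $\{0<Y<2q\}$. Since $|W|=1$ at the support point in question, it gives $\{Y\ge q\}$ a mass $e^{-o(n)}$. Lemma 10 yields a split limit $\mu'$, carried by $\{\pm1\}\cup\{Y=2q\}$, with variance as close as we please to $q$.

Iterate $S_1$ from $\mu'$, with means $c_k$, variances $v_k$ and interior masses $b_k$. Suppose that $v_k\le q$ for all $k$. A monic quadratic that is small at $\pm1$ is close to $-Y$, so (1) gives $v_{k+1}-v_k\ge b_k/C$. Thus $\sum_kb_k$ is as small as we please.

We also have $c_k+c_{k+1}=O(b_k)$ and $c_k^2=1-v_k+O(b_k)$. At the interior atoms it follows that

$$|W_k|=2q/v_k-1+O(b_k)\ge1-Cb_k.$$

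Their mass is then bounded away from zero, which is impossible.

Some $v_k$ therefore exceeds $q$, and by continuity some state reachable from $\mu$ has variance greater than $q$. We may now assume that $Y<2q_0$ on the support, where $q_0$ is the limiting variance of $S_1^k\mu$.

**Step 2: a reference point.** Let $y_0$ be the infimum of $Y$ on the support with $\pm1$ removed. We look for a support point $t_0$ such that $y_*=Y(t_0)$ satisfies

$$0<y_*<v(\mu),\qquad Y<2q_0-y_*\ \text{ on the support}.\tag{5}$$

If $y_0=0$, there are such points with $y_*$ arbitrarily small.

If $y_0>0$, the measure is split. Let $q^*$ be the supremum of the variances of reachable states. By Lemma 1, some $\pi_c$ of variance $q^*$ is a limit of such states. If $c\ne0$, Lemma 9 with $c_1x\le0$ gives a larger variance. Hence $q^*=1$.

Put $y^\dagger=1/(1+N_\infty^*)$. Replace $\mu$ by a state of variance greater than $(1+y^\dagger)/2$, and redefine $q_0$ and $y_0$ accordingly. If $y_0<y^\dagger$, then (5) holds with $y_*=y_0$.

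If instead $y_0\ge y^\dagger$, then $|1-Y/q_0|\le N_\infty^*$ on the interior part. After $2\lfloor n/2\rfloor$ steps $S_1$ we thus have $h\le\log N_\infty^*$ on $(-1,1)$. Use $G^j$ to reach a small variance $q'$. A run of length $\tau=\log N_\infty^*/\log q'$ at $q'$ is then permitted. By (3) it contributes

$$\Gamma^{1/n}\to N_\infty^*\,[q'-Y(z)]^{-\tau}.$$

Since $\tau\to0$ as $q'\to0$, the measure would be good. This case is excluded.

**Step 3: the Chebyshev nodes.** Take the nodes $q_1>\dots>q_J$ of Lemma 4 for $[y_*,1]$. Choose $y_1$ with $y_*<y_1<\min(v(\mu),q_J)$, and put

$$F_j(y)=\sum_{i=0}^j\log|y-q_i|.$$

By (5) and Lemma 4, there is $\kappa>0$ such that $F_j(Y)-F_j(y_*)\le-\kappa$ for all $j$, on the part of the support where $Y\ge y_1$.

We start with $2\lfloor n/2\rfloor$ steps $S_1$, which play the role of a run of length 1 at $q_0$. We then perform runs of length 1 at $q_1,\dots,q_J$. Each run is followed by a connecting word. These words will have total length at most $\epsilon n$, where $\epsilon\le1$, and their zeros of $S_1$ will satisfy $Y<y_*/4$ or $Y>y_1$.

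Each squared linear factor of a connecting word is bounded above on $[-1,1]$, and is bounded away from zero near $t_0$ and at $z$. The bounds do not depend on $\epsilon$. We may bound the normalizing integral from below by the contribution of a small neighborhood of $t_0$. After the run at $q_j$, and during the following connection, this gives

$$h\le F_j(Y)-F_j(y_*)+C\epsilon\quad\text{on the support}.\tag{6}$$

It also gives $\mu_n(Y\ge y_*/2)\ge e^{-Dn}$, with $D$ independent of $\epsilon$. Fix $\epsilon<\kappa/C$.

After the run at $q_j$ we have $h<0$ on $\{0<Y<2q_j\}$, by (3). Lemma 10, with length at most $\epsilon n/(J+2)$, produces a split limit of variance greater than $y_1$. By (6), $Y\le y_1$ on its support.

If $j<J$, Corollary 1 gives finite words that bring this limit arbitrarily close to a cycle of variance $q_{j+1}$. We apply them to the actual states, letting their lengths increase sufficiently slowly with $n$. By continuity, words of length $o(n)$ make the states converge to that cycle along a subsequence, with the required restrictions on the zeros.

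The next run is permitted, because on the part of the support where $Y\ge2q_{j+1}$,

$$h+\log|1-Y/q_{j+1}|\le F_{j+1}(Y)-F_{j+1}(y_*)+C\epsilon<0.$$

This completes the construction.

After the last application of Lemma 10, the interval $(-1,1)$ carries a fixed positive fraction of the mass. On that part of the support $Y\in[y_0,1]$, and so $\prod_{i=1}^J|Y-q_i|\le\prod_{i=1}^J(q_i-y_0)$. Along our subsequence we obtain

$$\limsup\Gamma^{1/n}\le\frac{e^{C\epsilon}}{q_0-Y(z)}\prod_{i=1}^J\frac{q_i-y_0}{q_i-Y(z)}.$$

The word has length $(J+1+O(\epsilon))n$. Let $\epsilon\to0$ and then $J\to\infty$.

If $y_0=y_*$, Lemma 4 bounds the resulting rate by $N_\infty^*$. If $y_0=0$, the product is a ratio of two values of $T_J$, and the resulting bound tends to $N_\infty^*$ as $y_*\to0$. In both cases $\mu$ is good, a contradiction.

### 5.4 Proof of Theorem 12

Return to the original variable, and fix $N_\infty^*<\gamma'<1$ and $\delta>0$. The probability measures on $[-1+\delta,1]$ form a compact set, and all of them are good. Since $\Gamma$ is continuous, there are finitely many non-empty words and a number $\eta>0$ such that every state giving mass at most $\eta$ to $[-1,-1+\delta)$ satisfies $\Gamma(w)<\gamma'^{|w|}$ for one of these words.

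Starting from any measure, apply such a word whenever this mass is at most $\eta$. Otherwise apply $G$, and call the step forced. If only finitely many steps are forced, the asymptotic rate is at most $\gamma'$.

Suppose instead that step $n+1$ is forced, and that $k$ of the first $n$ steps were forced. The step $G$ multiplies the unnormalized measure by at most 1 everywhere, and by at most $\delta^2$ on $[-1,-1+\delta)$. Every step multiplies it by at most a constant $C_1=C_1(z)$. Hence

$$\Gamma\le\min\{\gamma'^{\,n-k},\ \eta^{-1}C_1^n\delta^{2k}\}.$$

Distinguishing $k\le\epsilon n$ from $k>\epsilon n$ bounds the lower limit of $\Gamma^{1/n}$ by $\max\{\gamma'^{1-\epsilon},C_1\delta^{2\epsilon}\}$. Choose $\epsilon$ small, then $\delta$ small, and let $\gamma'$ decrease to $N_\infty^*$. Every measure is therefore good.

Finally let $N_\infty^*<\gamma<1$. By compactness of the set of all probability measures on $[-1,1]$, there is $L=L(\varrho,\gamma)$ such that every state admits a non-empty word of length at most $L$ with $\Gamma(w)<\gamma^{|w|}$. Concatenate such words. Since $f$ never increases, $f(x_k)\le\varrho\,\gamma^{k-L}f(x_0)$ for all $k$. ∎

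## 6 Open questions

We have not proved that $\limsup N_n(\nu_0)\le N_\infty^*$ for every measure. Among measures that fill the interval and have power-law edges, the only case left is that of a non-symmetric measure with $\alpha_+=\alpha_-$ and $\omega=0$. It suffices that $\omega\ne0$, or symmetry, be obtained after some finite initial schedule. Non-symmetric measures with gaps or irregular edges seem to require another mechanism.

The arguments are also not quantitative. The constant in Theorem 2 comes from compactness, and the resulting rule examines $O(L)$ moments of the current state before choosing each block of iterations. It would be useful to find a simple switching rule that attains the same rate, and to determine how many iterations must pass before that rate is seen.
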